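# Harmonic-FutureFill: Optimal Generation from Multi-Channel Convolutional Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FutureFill generates $L$ tokens from a convolutional model in quasilinear time, or more slowly with a smaller cache. We determine how far this can be improved for filters that mix $d$ channels. With $s$ words of memory per channel, the optimal number of multiply-adds for almost every filter is
$$(1+o(1))\,d^2\Big(L\ln L+\frac{L^2}{4s}\Big)$$
as $L$, $s$ and $d/\log L$ grow. The lower bound holds at every width and allows unlimited preprocessing of the filter. It shows that Continuous-FutureFill is optimal up to a constant factor once $d\ge\log L$, and a new schedule attains the best constants. We also find the optimal leading terms for generation from a prompt and for Spectral Transform Units, where $k$ filters cost as much as $1+\frac12+\dots+\frac1k$ matrix-vector products per token.

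## 1 Introduction

A convolutional layer can process a known sequence with a few Fast Fourier Transforms (FFTs). During generation it must produce each output before it sees the next input. Agarwal et al. [1] give two exact algorithms for this task. Continuous-FutureFill takes time $O(L\log^2L)$, and Epoched-FutureFill takes time $O(L^2\log L/s+sL)$ with a cache of size $s$. The only lower bound in [1] is constant time per token, and the authors leave further improvement open.

We settle this question for wide filters with matrix coefficients $\Phi_i\in\mathbb R^{d\times d}$. The linear dynamical systems, linear predictors and Spectral Transform Units (STUs) discussed in [1] have filters of this shape. An offline convolution then takes $O(d^2L+dL\log L)$ operations, and Continuous-FutureFill takes $O(d^2L\log L+dL\log^2L)$. For $d\ge\log L$ the transforms no longer dominate, so the remaining logarithm comes from working online. We prove that it cannot be removed. Our results cover three settings:

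1. **Generation from Scratch:** The optimal cost with memory $s$ per channel is $(1+o(1))d^2(L\ln L+L^2/4s)$. The optimal offline cost is $(1+o(1))d^2L$, so even with unlimited memory, generation is $\ln L$ times as expensive.
2. **Generation with a Prompt:** The optimal cost of $K$ tokens after a prompt of length $L$ is $(1+o(1))d^2(L+K\ln K)$.
3. **Generation from an STU:** For a fixed number $k$ of spectral filters and $d\gg\log^2L$, the optimal cost per token is $(1+o(1))d^2(1+\frac12+\dots+\frac1k)$. The algorithm of [1] uses $kd^2$.

| Method | Operations $/\,d^2$ | Memory $/\,d$ |
|---|---|---|
| Naive | $L^2/2$ | $O(1)$ |
| Epoched-FutureFill [1], $1\ll s\ll L$ | $L^2/(2s)+sL/2$ | $s$ |
| Continuous-FutureFill [1] | $L\log_2L$ | $O(L)$ |
| Harmonic-FutureFill (this paper) | $L\ln L+L^2/(4s)$ | $s$ |
| Lower bound (this paper) | $L\ln L+L^2/(4s)$ | $s$ |

*Table 1: Leading terms for $d\gg\log L$. Each FutureFill call is charged one operation per weight it involves, the least possible for a stand-alone call.*

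Thus the time of Continuous-FutureFill can be improved by a factor of $1/\ln2\approx1.44$, and that of Epoched-FutureFill with a small cache by a factor of 2. No advance in Fourier transforms or matrix multiplication can give more.

The lower bound starts from a simple observation. An input may arrive at any time, and its effect on the next $n$ outputs reveals $\Phi_1,\dots,\Phi_n$. The work done in every window of $n$ rounds must therefore encode $\Phi_n$, which suggests a cost of $d^2/n$ per round. We show that these costs add over $n$, however the algorithm mixes the weights.

### 1.1 Related Work

Quasilinear online convolution goes back to Fischer and Stockmeyer [3]. It appears in audio processing as non-uniform partitioning [4], and was brought to sequence models in [1, 2]. For scalar filters, van der Hoeven [5] achieves $L\log L\cdot e^{O(\sqrt{\log\log L})}$. SpectraLDS [17] accelerates the scalar convolutions of an STU by approximating them, whereas our STU result is exact and concerns the matrix products.

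Clifford and Jalsenius [6] prove an $\Omega(L\log L)$ cell-probe bound for scalar online convolution. Their method measures information passed from inputs to outputs, which is $O(dL\log L)$ words for $d$ channels. The classical time-space trade-offs for convolution [7, 8] also count inputs and outputs, and give at most order $dL^2/s$ here. Our bounds, in the arithmetic model, are larger by a factor of $d$ and have sharp constants. Andersson and Yehudayoff [9] determine the memory needed when past inputs cannot be reread.

We use three existing ideas. Bounding operations by transcendence degree is due to Motzkin and Belaga (see [10, Chapter 5]), and alone it gives $d^2L$. Sending the $n$-th piece of a stream once per $n$ steps is the harmonic broadcasting of Juhn and Tseng [11]. Engebretsen and Sudan [12] proved its optimality, and Lemma 2 is an algebraic form of the entropy inequalities in [12, 13, 14]. Finally, Brockett and Dobkin [15] showed that thin matrix products need asymptotically one multiplication per entry of the large matrix. We include a proof of the version we need.

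## 2 Setting

**Notation:** We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$ and $x_+=\max(x,0)$. The interval $[a,b)$ consists of integers, and $u_{i:j}$ collects $u_i,\dots,u_j$.

**Online Convolution:** A filter consists of *taps* $\Phi_1,\dots,\Phi_L\in\mathbb R^{d\times d}$. In round $t$ the input $u_t\in\mathbb R^d$ arrives, and the algorithm must output
$$y_t=\sum_{i\ge1}\Phi_iu_{t+1-i}.$$
Taps outside the filter and inputs with $t\le0$ are zero. A filter is *generic* if its entries are algebraically independent over $\mathbb Q$. A filter drawn from any distribution with a density is generic with probability one.

**Generators:** A *generator* is a straight-line program divided into $L$ rounds. An *operation* writes $v_1v_2+v_3$ or $v_1/v_2$ into a register. In round $t$, an operand is a register, a real constant, or a coordinate of $u_{1:t}$. Registers start at zero and copying is free. In round $t$ the program emits $d$ operands that equal the coordinates of $y_t$ as rational functions of $u$.

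The program and its constants may depend on $\Phi$ in any way, and intermediate values need not be linear in $u$. Branching on comparisons would not help: some path of a finite decision tree is followed on an open set of inputs, and that path is a generator.

**Cost:** Let $T(\Phi,s)$ be the least number of operations of a generator with at most $sd$ registers, and let $T(\Phi)=T(\Phi,\infty)$. As in [1], the stored inputs and filter do not count as memory. Neither do the precomputed constants.

**Transcendence Degree:** For finite sets of reals $X,Z$, let $h(X\mid Z)$ be the transcendence degree of $\mathbb Q(X,Z)$ over $\mathbb Q(Z)$. A matrix stands for its set of entries. We use the standard facts
$$0\le h(X\mid Y,Z)\le h(X\mid Z)\le|X|,\qquad h(X,Y\mid Z)=h(Y\mid Z)+h(X\mid Y,Z).$$
As for entropy, these imply that $h(\cdot\mid Z)$ is monotone and submodular.

## 3 Lower Bounds for Online Convolution

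We first attach one real parameter to each operation, so that a window of rounds is described by its own parameters. The program's constants do not serve this purpose, since a program can combine them with inputs and carry them into later rounds. We use logarithmic derivatives.

**Proposition 1.** *Suppose a generator performs $T_t$ operations in round $t$. There are sets $\Theta_t\subset\mathbb R$ with $|\Theta_t|\le T_t+d$, and real matrices $R_t$ with one row per register, such that for $0\le t<t+n\le L$,*
$$y_{t+n}=X_{t,n}\,u_{1:t+n}+Y_{t,n}R_t\,u_{1:t},\tag{1}$$
*where $X_{t,n}$ and $Y_{t,n}$ have entries in $\mathbb Q(\Theta_{t+1:t+n})$. In particular, this field contains the entries of $\Phi_{1:n}$.*

*Proof.* The inputs, operands and results form a finite set of rational functions. Choose a rational point $u^*$ at which all the nonzero ones are defined and nonzero. Put $\hat v=\nabla v(u^*)/v(u^*)$ for $v\not\equiv0$, and $\hat v=0$ otherwise. In both cases $\nabla v(u^*)=v(u^*)\hat v$.

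For a constant, $\hat v=0$. For an input coordinate, $\hat v$ is a rational multiple of a coordinate vector. For a nonzero result, differentiation gives
$$v=v_1/v_2:\quad\hat v=\hat v_1-\hat v_2,\qquad\qquad v=v_1v_2+v_3:\quad\hat v=\theta(\hat v_1+\hat v_2)+(1-\theta)\hat v_3,$$
where $\theta=(v_1v_2/v)(u^*)$. Let $\Theta_t$ contain the numbers $\theta$ of round $t$ and the coordinates of $y_t(u^*)$.

Let the rows of $R_t$ be the vectors $\hat v$ of the register contents after round $t$. They involve only $u_{1:t}$. By induction over the operations, each $\hat v$ in rounds $t+1,\dots,t+n$ is a combination of coordinate vectors and rows of $R_t$, with coefficients in $\mathbb Q(\Theta_{t+1:t+n})$. So is the gradient of each coordinate of $y_{t+n}$. Since $y_{t+n}$ is linear, this proves (1).

For $i\le n$, the coefficient of $u_{t+n+1-i}$ in (1) is $\Phi_i$, and it comes from $X_{t,n}$ alone. ∎

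The same proof shows that a stand-alone linear map with $q$ outputs and $p$ algebraically independent coefficients needs at least $p-q$ operations. This justifies the charge in Table 1, and gives the offline lower bound $d^2L-dL$.

### 3.1 Unlimited Memory: The Harmonic Bound

Set $\Theta_t=\emptyset$ for $t\notin[L]$, and define
$$\delta_n=h(\Phi_n\mid\Phi_{1:n-1}),\qquad W_m(n)=\sum_{t\in\mathbb Z}h(\Theta_{t+1:t+n}\mid\Phi_{1:m}).$$
Thus $\delta_n$ counts the new parameters in tap $n$, and $W_m(n)$ counts what windows of length $n$ contain beyond the first $m$ taps.

**Lemma 2.** *The ratio $W_m(n)/n$ is nonincreasing in $n$. For every $m\in[L]$,*
$$\sum_{t=1}^Lh(\Theta_t)\ \ge\ \sum_{n=1}^m\delta_n\frac{L-n+1}{n}+\frac{W_m(m)}m.\tag{2}$$

*Proof.* Apply submodularity to the windows $t+1:t+n$ and $t+2:t+n+1$, and sum over $t$. This gives $2W_m(n)\ge W_m(n+1)+W_m(n-1)$. So $W_m$ is concave with $W_m(0)=0$, which proves the first claim.

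Each of the $L-n+1$ windows $I\subseteq[L]$ of length $n$ determines $\Phi_n$, by Proposition 1. For these windows the chain rule gives
$$h(\Theta_I\mid\Phi_{1:n-1})=\delta_n+h(\Theta_I\mid\Phi_{1:n}).$$
For the other windows, conditioning on $\Phi_n$ does not increase $h$. Hence
$$\frac{W_{n-1}(n)}n\ \ge\ \delta_n\frac{L-n+1}n+\frac{W_n(n)}n.$$
Start from $W_0(1)=\sum_th(\Theta_t)$, and alternate this inequality with $W_n(n)/n\ge W_n(n+1)/(n+1)$. ∎

**Theorem 3.** *Every filter satisfies $T(\Phi)\ge\sum_{n=1}^L\delta_n(L-n+1)/n-dL$. In particular, for all $d$ and $L$, a generic filter satisfies*
$$T(\Phi)\ \ge\ d^2\big((L+1)H_L-L\big)-dL\ \ge\ d^2L(\ln L-2).$$

*Proof.* The left side of (2) is at most $\sum_tT_t+dL$. Take $m=L$. For a generic filter, every $\delta_n$ equals $d^2$. ∎

This already shows that Continuous-FutureFill is optimal up to a constant factor for $d\ge\log L$.

### 3.2 Limited Memory: The Full Trade-off

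A small memory makes the last term of (2) large. The resulting cost therefore adds to the harmonic cost.

**Theorem 4.** *For a generic filter and integers $s\ge0$ and $1\le m\le\min(s+1,L)$,*
$$T(\Phi,s)\ \ge\ d^2\left((L+1)H_m-m+\frac{(L-2s-m-1)_+^2}{4s+m+1}\right)-dL.$$

*Proof.* Let $N=2s+1$, and fix $t$ with $m\le t\le L-N$. For $n\in[N]$, let $r_n$ be the increase in rank when $Y_{t,n}$ is stacked below $Y_{t,1},\dots,Y_{t,n-1}$. These matrices have at most $sd$ columns, so
$$\sum_{n=1}^N(d-r_n)\ \ge\ (s+1)d.\tag{3}$$

We next eliminate the registers. Fix $n$, and write $\Theta=\Theta_{t+1:t+n}$ and $F=\mathbb Q(\Theta)$. The row vectors $a\in F^d$ for which $aY_{t,n}$ lies in the span of the earlier rows form a space of dimension $d-r_n$. So there are $A_1,\dots,A_n\in F^{(d-r_n)\times d}$ with $\sum_iA_iY_{t,i}=0$ and with $A_n$ of full row rank. By (1), the linear map $\sum_iA_iy_{t+i}$ has coefficients in $F$. Its coefficient of $u_{t+n+1-\ell}$, for $\ell\in[t]$, is
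$$A_n\Phi_\ell+A_{n-1}\Phi_{\ell-1}+\dots+A_1\Phi_{\ell-n+1}.$$
Over $F(\Phi_{1:\ell-1})$, we can therefore solve for $d-r_n$ rows of $\Phi_\ell$ in terms of the others. Thus $h(\Phi_\ell\mid\Theta,\Phi_{1:\ell-1})\le r_nd$, and the chain rule gives
$$(t-m)d^2=h(\Phi_{1:t}\mid\Phi_{1:m})\ \le\ h(\Theta\mid\Phi_{1:m})+(t-m)r_nd.$$

Rearrange, sum over $n$ using (3), and then sum over $t$:
$$\sum_{n=1}^NW_m(n)\ \ge\ \tfrac12d^2(s+1)(L-N-m)_+^2.$$
On the other hand, $W_m(n)\le\max(n,m)\,W_m(m)/m$. This follows from Lemma 2 for $n\ge m$ and from monotonicity for $n<m$. Since $m\le s+1$,
$$\sum_{n=1}^N\max(n,m)=(2s+1)(s+1)+\tfrac12m(m-1)\ \le\ \tfrac12(s+1)(4s+m+1).$$
Hence $W_m(m)/m\ge d^2(L-N-m)_+^2/(4s+m+1)$. Substitute this in (2). ∎

The proof counts only the registers carried from one round to the next, so it allows unlimited scratch space within a round. The case $s=0$, $m=1$ shows that the naive cost $d^2L^2/2$ is asymptotically optimal without a cache.

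### 3.3 Quantized Filters

The harmonic cost also appears in finite precision, as memory traffic. Consider one deterministic program for all filters with $\beta$-bit integer entries. It has $M\ge1$ bits of fast memory, including its whole internal state, and an unlimited slow memory. Both may be initialized as arbitrary functions of the filter. The schedule and addresses of its loads and stores are fixed in advance, as they are in FutureFill.

**Proposition 5.** *Suppose every output coordinate has error less than $1/2$ whenever the input stream has one coordinate equal to 1 and all others zero. Let $m=\lceil M/(\beta d^2)\rceil\le L$ and $n=\lfloor L/m\rfloor$. Then the program loads at least $\beta d^2mn(\ln n-2)$ bits.*

The proof replaces transcendence degree by Shannon entropy and is given in the appendix.

## 4 Optimal Online Convolutions using FutureFill

The lower bound suggests using tap $i$ once every $i$ rounds, at one operation per weight. For this we restrict the FutureFill primitive to part of the filter. Given an interval $I$ of taps, an interval $J$ of times and a set $G$ of output channels, define
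$$\mathrm{Fill}(I,J,G):\qquad[C_\tau]_G\leftarrow[C_\tau]_G+\Big[\sum_{i\in I}\Phi_iu_{\tau+1-i}\Big]_G\quad\text{for all }\tau\in J,$$
where $C$ is a cache of partial outputs. The next two lemmas, proved in the appendix, show that one operation per weight suffices even when $J$ is several times longer than $I$.

**Lemma 6** (after [15])**.** *Fix $B$ and $\varepsilon>0$. A known $d_1\times d_2$ matrix can be applied to $B$ vectors with $(1+\varepsilon)d_1d_2+O(d_1+d_2)$ operations and $O(d_1+d_2)$ registers. The implied constants depend only on $B$ and $\varepsilon$.*

**Lemma 7.** *For every integer $g\ge2$ there is a constant $c$ with the following property. If $|I|\le m$, $|J|\le gm$, $|G|\ge d/(2g)$ and $d\ge c\log(2m)$, then $\mathrm{Fill}(I,J,G)$ takes at most $(1+1/g)\,m|G|d$ operations and $md/2$ scratch registers. It reads no input later than $\max J+1-\min I$.*

A single call with $I=J=[L]$ and $G=[d]$ shows that the offline cost is $(1+o(1))d^2L$.

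### 4.1 Harmonic-FutureFill: Matching the Lower Bound

Algorithm 1 cuts the early taps into short segments, and serves the segment starting at $p$ every $p$ rounds. It serves the late taps once per epoch of length $gb$. The epochs of different output channels are staggered. On average a channel has then consumed half of its cache, so the same memory supports epochs twice as long.

---

**Algorithm 1** Harmonic-FutureFill

1. **Input:** Filter $\Phi$, stream $u$, integers $g\ge2$ and $b\ge1$.
2. Set $p_1=1$ and $p_{j+1}=p_j+\lceil p_j/g\rceil$. Split $[d]$ as evenly as possible into $G_0,\dots,G_{g-1}$. Cache entries are allocated, with value zero, on first use.
3. **for** $t=1,\dots,L$: receive $u_t$, then
4. &emsp; **for** each $j$ with $p_j<b$ and $p_j\mid t$: $\mathrm{Fill}\big([p_j,\min(p_{j+1},b)),\,[t,t+p_j),\,[d]\big)$.
5. &emsp; **if** $t=jb$ for an integer $j$:
6. &emsp;&emsp; **for** $l=1,\dots,g-1$: $\mathrm{Fill}\big([lb,lb+b),\,[t,t+b),\,[d]\big)$.
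7. &emsp;&emsp; **for** $l=g,\dots,g+j-1$: $\mathrm{Fill}\big([lb,lb+b),\,[t,t+gb),\,G_{j\bmod g}\big)$.
8. &emsp; Output $C_t$ and release its registers.

---

**Theorem 8.** *For every integer $g\ge2$ there is a constant $c$ such that, for $b\le L$ and $d\ge c\log(2L)$, Algorithm 1 computes the online convolution with any filter. It uses at most $db(g+3)/2$ registers, and its number of operations is at most*
$$\Big(1+\frac1g\Big)^2d^2\Big(LH_{2b}+\frac{L^2}{2gb}\Big)+(g+1)d^2L.$$

*Proof.* Choose $c$ so that Lemma 7 applies and $d\ge g(g+1)$.

*Correctness.* Fix a tap $i$ and an output channel. One of lines 4, 6 and 7 is responsible for this pair, with a period $p\le i$ equal to $p_j$, $b$ or $gb$. Its service times $t$ form a progression with difference $p$ and first term at most $p$. The intervals $[t,t+p)$ are therefore disjoint and cover every time $\tau\ge i$, and tap $i$ contributes to no earlier time. Line 7 skips only taps $i\ge t+gb$, which contribute nothing to its interval. The latest input read by a call has index at most $(t+p-1)+1-p=t$.

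*Memory.* Let $jb\le t<(j+1)b$ and $0\le r<g$. For the group $G_{(j-r)\bmod g}$, the live entries written by line 7 lie in $[t,(j-r+g)b)$. Those written by lines 4 and 6 lie in $[t,t+b)$. Each channel of this group thus holds at most $(g-r)b$ entries. The total is at most
$$\lceil d/g\rceil\,b\,g(g+1)/2\ \le\ db(g+2)/2.$$
Every call has $m\le b$, so scratch space adds at most $db/2$.

*Time.* In line 4, apply Lemma 7 with $m=p_{j+1}-p_j$. Every $i\in[p_j,p_{j+1})$ satisfies $i\le(1+1/g)p_j<2b$. The cost of this line is therefore at most
$$\Big(1+\frac1g\Big)d^2L\sum_{j:\,p_j<b}\frac{p_{j+1}-p_j}{p_j}\ \le\ \Big(1+\frac1g\Big)^2d^2LH_{2b}.$$
In lines 6 and 7, take $m=b$. Line 6 costs at most $(g-1)(1+1/g)d^2L\le gd^2L$. Line 7 costs at most
$$\Big(1+\frac1g\Big)bd\Big\lceil\frac dg\Big\rceil\sum_{j\le L/b}j\ \le\ \Big(1+\frac1g\Big)^2\frac{d^2}g\Big(\frac{L^2}{2b}+\frac L2\Big).$$
Adding the three bounds proves the claim. ∎

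Combining the two directions gives our main result.

**Theorem 9.** *For every $\varepsilon>0$ there is a constant $c$ such that, for $L,s\ge c$, $d\ge c\ln L$ and every generic filter,*
$$1-\varepsilon\ \le\ \frac{T(\Phi,s)}{d^2\big(L\ln L+L^2/(4s)\big)}\ \le\ 1+\varepsilon.$$
*The lower bound holds for all $d\ge1$, and the upper bound holds for all filters.*

*Proof.* For the upper bound, take $b=\lfloor2\min(s,L)/(g+3)\rfloor$ in Theorem 8. At most $sd$ registers are used, and $2b\le L$. Once $\min(s,L)\ge g(g+3)$, we have $2gb\ge(1-O(1/g))\,4\min(s,L)$. The cost is then at most
$$(1+O(1/g))\,d^2\big(L\ln L+L^2/(4s)\big)+O(gd^2L).$$
Choose $g$ large, and then $c$ large.

For the lower bound, the term $dL$ is always negligible. If $s\ge L/\sqrt{\ln L}$, then $L^2/s=o(L\ln L)$ and Theorem 3 suffices. Otherwise apply Theorem 4 with $m=\lceil(s+1)/\ln L\rceil$. The fraction in that theorem is $(1-o(1))L^2/(4s)$. If $s<L/\ln^2L$, then $L\ln L$ is negligible in comparison. If $s\ge L/\ln^2L$, then $\ln m\ge\ln L-3\ln\ln L$, so $(L+1)H_m-m\ge(1-o(1))L\ln L$. ∎

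### 4.2 Limitations

The sharp upper bound is asymptotic. Lemma 6 has very large constants, and we make no claim about wall-clock time or numerical stability. The lower bounds are explicit at every size.

Our matching algorithm needs wide, dense filters. For generic diagonal filters, the channel-wise form used in the experiments of [1], Theorem 3 gives $dL(\ln L-2)$, which we do not match. Finally, the lower bounds concern a layer that must be correct on arbitrary input streams. They do not cover methods that exploit how the rest of a model produces the next input.

## 5 Optimal Auto-regressive Generation from a Prompt

Now let the filter have length $L+K$, and let the prompt $u_{1:L}$ be given. The rounds are $L+1,\dots,L+K$, and prefill is charged to the first of them. The new inputs are again an arbitrary stream.

**Corollary 10.** *For a generic filter, this task needs at least $d^2(L+(K+1)H_K-K)-dK$ operations. For every $\varepsilon>0$ there is a constant $c$ such that, for $K\ge c$ and $d\ge c\ln K$, it can be done with $(1+\varepsilon)d^2(L+K\ln K)$ operations and $O(Kd)$ registers, without rereading the prompt after prefill.*

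*Proof.* Proposition 1 and Lemma 2 apply to the $K$ rounds. Let $\Theta$ be the union of their parameter sets. The registers start at zero and the last output has coefficients $\Phi_{1:L+K}$, so $h(\Theta\mid\Phi_{1:K})\ge d^2L$. For $n\ge K$, there are $n-K+1$ windows of length $n$ containing all the rounds. Hence
$$\frac{W_K(K)}K\ \ge\ \lim_{n\to\infty}\frac{W_K(n)}n\ \ge\ d^2L,$$
and (2) gives the lower bound.

For the upper bound, we split the computation as in [1]. Treat the future inputs as zero, and compute the prompt's contribution to the $K$ outputs with $\lceil(L+K)/K\rceil$ calls to Fill, each on $K$ taps. This costs at most $(1+1/g)d^2(L+2K)$. Then run Algorithm 1 on the new inputs with memory $s=K$, and add the two contributions. ∎

## 6 Case Study: Spectral Transform Units

An STU [16], in the basic form used in [1], has taps $\Phi_t=\sum_{i=1}^k\phi_i(t)M_i$. The matrices $M_i\in\mathbb R^{d\times d}$ are learned, and $\phi_1,\dots,\phi_k$ are the top eigenvectors of
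$$Z=\int_0^1\mu_\alpha\mu_\alpha^\top\,d\alpha,\qquad\mu_\alpha=(\alpha-1)(1,\alpha,\dots,\alpha^{L-1})^\top.$$
The spectral filtering algorithm of [1] applies all $k$ matrices in every round. Once the matrices are fixed, the harmonic schedule is better, and it is optimal.

**Theorem 11.** *Let $k\le L$. For almost all $M_{1:k}$,*
$$T(\Phi)\ \ge\ d^2\big((L+1)H_k-k\big)-dL.$$
*For all $M_{1:k}$ and every $\varepsilon>0$,*
$$T(\Phi)\ \le\ (1+\varepsilon)d^2LH_k+O_{k,\varepsilon}\big(dL\log^2(2L)\big).$$

*Proof.* We first show that $(\phi_i(t))_{i,t\le k}$ is invertible, by the argument of Gantmacher and Krein [18]. By the integral Cauchy–Binet formula, the $k\times k$ minor of $Z$ with rows $I$ and columns $J$ equals
$$\int_{0<\alpha_1<\dots<\alpha_k<1}\det(\alpha_l^{i-1})_{i\in I,\,l\in[k]}\ \det(\alpha_l^{j-1})_{j\in J,\,l\in[k]}\ \prod_l(1-\alpha_l)^2\,d\alpha.$$
Generalized Vandermonde determinants at increasing positive points are positive. So the compound matrix $\wedge^kZ$ has positive entries. Since $Z$ is positive definite, $\phi_1\wedge\dots\wedge\phi_k$ is a top eigenvector of $\wedge^kZ$. By Perron's theorem all its coordinates are nonzero, and one of them is the required determinant.

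The map $M_{1:k}\mapsto\Phi_{1:k}$ is thus a linear bijection. For almost all $M_{1:k}$ we get $\delta_1=\dots=\delta_k=d^2$, and Theorem 3 gives the lower bound.

For the upper bound, choose the basis $\psi_1,\dots,\psi_k$ of the span of the filters with $\psi_i(t)=\mathbf 1[t=i]$ for $t\le k$. Then $\Phi_t=\sum_i\psi_i(t)\Phi_i$ for all $t$, so
$$y_\tau=\sum_{i=1}^k\Phi_iv^{(i)}_\tau,\qquad v^{(i)}=\psi_i*u.$$
The first $i-1$ taps of $\psi_i$ vanish. Therefore $v^{(i)}_\tau=0$ for $\tau<i$, and
$$v^{(i)}_{t+i-1}=\sum_{l\ge1}\psi_i(l+i-1)\,u_{t+1-l}$$
can be computed in round $t$. These are $kd$ scalar online convolutions, and Continuous-FutureFill computes each in $O(L\log^2(2L))$ operations [1, Theorem 3].

Whenever $i$ divides $t$, apply $\Phi_i$ to the $i$ vectors $v^{(i)}_t,\dots,v^{(i)}_{t+i-1}$ using Lemma 6, and add the results to the cache. There are $\sum_i\lfloor L/i\rfloor\le LH_k$ such batches, each costing $(1+\varepsilon)d^2+O_{k,\varepsilon}(d)$. ∎

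With ordinary matrix products in place of Lemma 6, the same schedule still fetches only $H_k$ weight matrices per token on average. For the value $k=48$ used in [1], this is fewer than $4.46$ matrices in place of $48$. The change of basis is exact, but it may be poorly conditioned.

## 7 Conclusions

For wide multi-channel filters, we determined the trade-off between time and memory in exact generation, including its leading constants. Tap $n$ costs $d^2/n$ operations per token, and limiting memory to $s$ words per channel adds $d^2L/(4s)$ per token on average. The logarithmic overhead of FutureFill over offline convolution is therefore necessary in this setting.

## Appendix A: Deferred Proofs

### A.1 Proof of Proposition 5

Draw the filter entries independently and uniformly. Group the first $mn$ rounds into $n$ blocks of length $m$, and group the taps in the same way. Run the program on the zero input. Let $\Theta_j$ consist of the fast memory at the start of block $j$ and all bits loaded during that block.

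From $\Theta_{j+1:j+l}$ we can simulate these $l$ blocks on any input that is zero before them. Indeed, a loaded cell either was written earlier in these blocks, in which case the simulation knows it, or has the same content as in the zero run. Placing a unit impulse in each channel in turn, in the first round of these blocks, and rounding the outputs recovers the first $lm$ taps.

So any $l$ consecutive blocks determine the first $l$ groups of taps. The proof of Lemma 2 now applies to Shannon entropy, with $n$ rounds and $\delta_l=\beta d^2m$. The entropies of the $\Theta_j$ sum to at least $\beta d^2m((n+1)H_n-n)$. They sum to at most $Mn$ plus the number of bits loaded. Since $M\le\beta d^2m$, the claim follows. ∎

### A.2 Proof of Lemma 6

We first construct a bilinear identity for two vectors. Fix an integer $\ell\ge2$, and put $r=\ell^2$ and $p=\binom r\ell$. For $a\in\{1,2\}$, consider the polynomials in $z_1,\dots,z_r$
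$$P_a=\sum_{S\subseteq[r],\,|S|=\ell}x_{a,S}\prod_{j\in S}z_j,\qquad Q_a=\sum_{i=1}^rv_{a,i}z_i,$$
with indeterminate coefficients. Write $\partial_i=\partial/\partial z_i$. Since $\partial_i^2P_a=\partial_i^2Q_a=0$, expansion gives
$$P_1\partial_iQ_1+P_2\partial_iQ_2=(P_1+\partial_iP_2)(\partial_iQ_1-Q_2)+P_1Q_2+\partial_i(P_2Q_2)-\tfrac12\partial_i^2(P_2Q_1).\tag{4}$$

The coefficients of the left side, over all $i$, are the $pr$ bilinear forms $x_{1,S}v_{1,i}+x_{2,S}v_{2,i}$. Let $\mathcal C$ be their span. Let $\mathcal J$ be the span of the coefficients of $P_1Q_2$, $P_2Q_2$ and $P_2Q_1$. Each of these three polynomials has at most $\binom r{\ell+1}+p\ell\le2pr/\ell$ monomials. Hence
$$\dim(\mathcal C+\mathcal J)\le(1+6/\ell)\,pr.$$

The coefficients of a polynomial span the same space as its values at real points $z$. So $\mathcal J$ is spanned by products of a linear form in $x$ and a linear form in $v$. By (4), the values of $(P_1+\partial_iP_2)(\partial_iQ_1-Q_2)$ lie in $\mathcal C+\mathcal J$ and span it modulo $\mathcal J$. These values are also such products. Thus $\mathcal C+\mathcal J$ has a basis $\xi_j(x)\gamma_j(v)$, $j\in[R]$, with $R\le(1+6/\ell)pr$.

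Expanding in this basis gives linear forms $\alpha_j$ such that, for every $p\times r$ matrix $A$,
$$x_1^\top Av_1+x_2^\top Av_2=\sum_{j=1}^R\alpha_j(A)\,\xi_j(x)\,\gamma_j(v).$$
Comparing coefficients of $x$, each entry of $Av_1$ and $Av_2$ is a fixed linear combination of the $R$ products $\alpha_j(A)\gamma_j(v)$. This identity is bilinear, so it also holds when the entries of $A$ are matrix blocks and those of $v_1,v_2$ are vectors.

We now induct on $B$ over powers of two. For $B=1$, use $d_1d_2$ multiply-adds. Given $2B$ vectors, group them into $B$ pairs. Pad the matrix with zeros and cut it into $p\times r$ blocks of size $\lceil d_1/p\rceil\times\lceil d_2/r\rceil$. Precompute the $R$ matrices $\alpha_j(A)$. Each must be applied to $B$ vectors, one per pair. Forming these vectors and combining the results takes $O(d_1+d_2)$ operations and registers. By the induction hypothesis with accuracy $\varepsilon'$, the total number of operations is
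$$(1+6/\ell)(1+\varepsilon')\,d_1d_2+O(d_1+d_2),$$
and $O(d_1+d_2)$ registers suffice. Take $\ell$ large and $\varepsilon'$ small. ∎

### A.3 Proof of Lemma 7

Pad the selected taps with zeros on the right so that there are exactly $m$. Let $\eta=1/(4g)$, $n=\lceil\eta m\rceil$ and $N=m+n-1\le(1+\eta)m$. Implied constants below depend only on $g$.

First restrict all taps to a fixed $d_1\times d_2$ submatrix. Split $J$ into at most $\lceil g/\eta\rceil$ chunks of at most $n$ consecutive times. The outputs of a chunk depend on at most $N$ consecutive inputs, none later than $\max J+1-\min I$. They can be read from a cyclic convolution of length $N$ of those inputs with the taps, both padded with zeros.

Precompute the Fourier transform of the taps. By conjugate symmetry, only the frequencies $0,\dots,\lfloor N/2\rfloor$ are needed. Their real and imaginary parts comprise $N$ real matrices, since the imaginary part vanishes at frequency $0$ and, for even $N$, at $N/2$. Each of these matrices is applied to at most two real vectors per chunk, so Lemma 6 applies with $B=2\lceil g/\eta\rceil$. An FFT of any length $N$ takes $O(N\log(2N))$ operations and $O(N)$ registers. The submatrix is therefore handled with $O(m(d_1+d_2))$ registers and
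$$(1+\eta)^2m\,d_1d_2+O\big((d_1+d_2)\,m\log(2m)\big)$$
operations.

Now split the rows $G$ and the columns $[d]$ into at most $q$ parts each, of size at most $\lceil d/q\rceil$. Process the submatrices one at a time, reusing the scratch registers. For a large enough constant $q$ and $d\ge q$, at most $md/2$ registers are needed. The total number of operations is at most
$$\Big(1+\frac3{4g}\Big)m|G|d+O\big(q\,dm\log(2m)\big).$$
Since $|G|\ge d/(2g)$, the last term is at most $m|G|d/(4g)$ when $d\ge c\log(2m)$ and $c$ is large enough. ∎
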